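# Crowdsourcing with Arbitrary Adversaries at the Error Rate of the Honest Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary crowdsourcing in which a majority of the workers follow the one-coin model and the others collude arbitrarily. Earlier work on this model estimates the workers' error probabilities, but these do not suffice for recovering the labels. We compare with the Bayes error $R^*$ of an oracle that knows which workers are honest and how skilled they are. Our polynomial-time algorithm uses no ground-truth labels and has error at most $(1+\varepsilon)R^*+\tilde O(1/(\gamma\sqrt{\ell}))$, where $\ell$ is the number of tasks per worker and $\gamma$ is a lower bound on the skills of the majority. This holds even if almost no two workers share a task. In large crowds, an exponential-time estimator reduces the second term to $\tilde O(1/(\gamma^2\ell))$, which we show to be optimal up to logarithmic factors. A matching lower bound for low-degree polynomials indicates that the slower rate is the best possible in polynomial time.

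## 1. Introduction

Crowdsourcing produces accurate labels from inaccurate workers by asking several of them the same question. It works because independent mistakes cancel. In peer grading, online rating and paid annotation, however, some workers have a reason to coordinate their mistakes, and the data curator does not know who they are.

The standard theory rests on the model of Dawid & Skene (1979), most often in its symmetric form, the one-coin model. There the best way to combine answers is a weighted majority vote (Nitzan & Paroush, 1982). Much of the literature asks how closely this vote can be matched when the workers' skills are unknown. Kleindessner & Awasthi (2018) extended the model by letting almost half of the workers behave arbitrarily, and showed that all error probabilities can still be estimated consistently. They proposed votes based on these estimates, but proved no guarantee for the resulting labels.

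Error probabilities alone cannot give such a guarantee. Suppose that every worker is right with probability $0.6$ and that a third of them always give the same answer. In a large crowd the majority vote follows this coalition and errs on 40% of the tasks, although the honest workers alone would almost never err. A more careful coalition can hide its dependence from all pairwise tests.

In this paper we show that a colluding minority does essentially no more harm than it would by staying away. An efficient algorithm attains the Bayes error of the honest workers up to a factor $1+\varepsilon$ and a term that vanishes as the workload per worker grows. We determine this term up to logarithmic factors for unrestricted estimators and, under the low-degree heuristic, for efficient ones. The two answers differ by a square root.

## 2. Setup and problem formulation

There are $n$ workers and $m\ge3$ tasks with arbitrary labels $y\in\{-1,+1\}^m$. The responses form a matrix $A\in\{-1,0,+1\}^{m\times n}$, where $0$ means no answer. We write $A_j$ for the column of worker $j$ and $A_{i\cdot}$ for the row of task $i$.

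Fix an assignment probability $p\in(0,1]$ and call $\ell=pm$ the *workload*. For $\theta\in[-1,1]$, let $P_\theta$ give probabilities $p(1+\theta)/2$, $p(1-\theta)/2$ and $1-p$ to the values $+1$, $-1$ and $0$. An unknown set $H$ of workers is *honest*: the variables $y_iA_{ij}$ with $j\in H$ are independent and have laws $P_{\mu_j}$. The unknown number $\mu_j\in[-1,1]$ is the *skill* of worker $j$, whose error probability is $(1-\mu_j)/2$.

The other columns are arbitrary. The adversaries may know $y$, $H$, the skills and the algorithm. They may coordinate across workers and tasks, and may choose which tasks to answer. They see neither the honest columns nor the algorithm's random bits, so we can treat their columns as fixed. This contains the model of Kleindessner & Awasthi (2018) with full or Bernoulli assignment.

The algorithm is given $p$ and parameters $\gamma\in(0,1]$ and $\varepsilon\in(0,1/10]$. An honest worker is *reliable* if $\mu_j\ge\gamma$.

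**Assumption A.** At least $\max\{3,(1/2+\varepsilon)n\}$ workers are reliable, and $pn\gamma^2\ge\varepsilon$.

The second condition says that the reliable workers together do noticeably better than a coin. For a set $S$ of workers with skills $\theta$, let $P^S_\theta=\prod_{j\in S}P_{\theta_j}$ and

$$R_\theta(S)=\frac12\sum_z\min\{P_\theta^S(z),P_\theta^S(-z)\},\qquad s_\theta(S)=p\sum_{j\in S}\theta_j^2 .$$

Thus $R_\theta(S)$ is the error of the optimal vote among $S$, and our benchmark is $R^*=R_\mu(H)$. For $f\in[-1,1]^m$ put $\operatorname{err}(f)=\frac1{2m}\sum_i(1-y_if_i)$. For a vector of labels this is the fraction of mistakes. We ask:

(i) Can error close to $R^*$ be achieved from $A$ alone?

(ii) How large a workload does this require?

(iii) Does the answer change if the algorithm must run in polynomial time?

## 3. General outline of our approach

The adversaries cannot be identified in general, and we do not try. We take a weighted vote and ask who is responsible for its mistakes. Start with a simulated crowd of independent one-coin workers who have the estimated skills, and replace them by the real workers one at a time. The resulting change in the error is the *blame* of the worker just inserted. The changes telescope:

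$$\text{real error}=\text{simulated error}+\text{total blame}.$$

An honest worker has the same law as its simulation and is independent of everybody else. Its expected blame is therefore zero, whatever the others do. Suppose that we exclude blamed workers until little blame is left. Then the honest workers remain, so the simulated error is at most about $R^*$, and so is the real error. Any adversaries who remain are harmless.

Blame depends on the unknown labels. We estimate it with a small random *jury* of workers, whose columns are noisy copies of $y$, almost half of them corrupted. The jury is too small to label single tasks. But blame depends on $y$ only through its projection onto a subspace of dimension at most $n$, and this projection can be estimated robustly.

Throughout, let

$$B=\frac{\ln m}{\varepsilon},\qquad \rho=\frac1{\gamma\sqrt\ell}.$$

**Main result.** There is an absolute constant $C$ such that the following two theorems hold under Assumption A.

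**Theorem 1.** *A randomized algorithm with running time polynomial in $m$ and $n$ returns labels $\hat y$ that satisfy, with probability at least $1-\varepsilon$,*
$$\operatorname{err}(\hat y)\le(1+\varepsilon)R^*+B^C\rho .$$

**Theorem 2.** *If $n\ge B^C$, an exponential-time estimator satisfies, with probability at least $1-\varepsilon$,*
$$\operatorname{err}(\hat y)\le(1+\varepsilon)R^*+B^C\rho^2 .$$

Section 6 shows that both $R^*$ and $\rho^2$ are unavoidable, and gives a low-degree lower bound at the rate $\rho$.

For a fixed crowd, as considered by Kleindessner & Awasthi (2018), the choice $\varepsilon=1/\ln m$ gives error at most $R^*+o(1)$ as $m\to\infty$. For a large crowd and constant $\varepsilon$, Lemma 1 below gives $R^*\le e^{-pn\gamma^2/4}$. Hence error $\delta$ is reached efficiently with $O(\gamma^{-2}\ln(1/\delta))$ answers per task and $\tilde O(\gamma^{-2}\delta^{-2})$ tasks per worker. Two workers share $\ell^2/m$ tasks on average, which may tend to zero.

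## 4. Details and analysis

### 4.1. Preparations

We write $a\lesssim b$ or $a=\tilde O(b)$ if $a\le B^cb$ for an absolute constant $c$ that does not depend on $C$. Since $B\ge10$, this absorbs constants. Both theorems are trivial unless $\rho\le B^{-C/2}$, so we assume this and choose $C$ last.

"With high probability" means with probability $1-O(\varepsilon)$. We prove the theorems with $O(\varepsilon)$ in place of $\varepsilon$, which suffices because Assumption A persists when $\varepsilon$ is decreased. Running time counts operations on real numbers. Proofs that are not given in this section are in Appendix A.

We use the weights and the smoothed loss

$$\lambda_j=\ln\frac{1+\theta_j}{1-\theta_j},\qquad \varphi(t)=\frac1{1+e^{t/\varepsilon}} .$$

**Lemma 1.**

*(a) $R_\theta(S)$ is non-increasing in $S$, and $R_\theta(S)\le\prod_{j\in S}(1-p\theta_j^2/2)$.*

*(b) If $U\subseteq S$ and $s_\theta(U)\le\varepsilon^2$, then $R_\theta(S\setminus U)\le(1+2\varepsilon)R_\theta(S)$.*

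*(c) If all $|\theta_j|<1$ and $Z\sim P^S_\theta$, then $\mathbb E\varphi(\sum_{j\in S}\lambda_jZ_j)\le(1+\varepsilon)R_\theta(S)$.*

If $n>\lceil B^8/(p\gamma^2)\rceil$, we keep only that many workers, chosen at random. By Hoeffding's inequality, with high probability a fraction at least $1/2+\varepsilon/2$ of them is reliable. Their oracle error is then at most $1/m\le\rho^2$ by Lemma 1(a), so it suffices to treat the smaller crowd. We may thus assume

$$n\lesssim m\rho^2,\qquad n\le m,\qquad pn\lesssim\gamma^{-2}\le\ell. \tag{1}$$

We call the crowd *large* if $n\ge B^8$. In that case we draw three disjoint random groups $J,K',K$ of size $k=\lfloor n/B^4\rfloor$, and let $W$ consist of the remaining workers. By Hoeffding's inequality, with high probability each of the three groups has at least $(1/2+\varepsilon/4)k$ reliable members. The groups $J$ and $K'$ serve to estimate skills, $K$ is the jury, and only $W$ votes. For a *small* crowd we put $W=[n]$ and $K=\emptyset$.

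For the analysis, let $H_0=H$ if $s_\mu(H)\le2\ln m$. Otherwise let $H_0$ be a minimal subset of $H$ with $s_\mu(H_0)\ge2\ln m$, fixed before the groups are drawn. In both cases $R_\mu(H_0)\le R^*+1/m$ and $s_\mu(H_0)\le3\ln m$. Put $H_1=H_0\cap W$. Since $\mathbb E\,s_\mu(H_0\setminus W)\le9\varepsilon^4$, Markov's inequality and Lemma 1(b) give, with high probability,

$$R_\mu(H_1)\le(1+2\varepsilon)(R^*+1/m),\qquad s_\mu(H_1)\le3\ln m. \tag{2}$$

From now on we fix groups with these properties.

Skill estimates will lie in the grid $\Theta=\{\tanh(\lambda/2):m\lambda\in\mathbb Z,\ |\lambda|\le\ln m\}$, which comes within $3/m$ of every point of $[-1,1]$. A vector $\theta\in\Theta^{W\cup K}$ is *accurate* if $|\theta_j-\mu_j|\le\Delta:=B^{C_0}\gamma\rho$ for all honest $j\in W\cup K$. The absolute constant $C_0$ is fixed by the proofs of Lemmas 5 and 8(a).

### 4.2. Blame

Fix $\theta\in\Theta^W$ and $\pi\in\{0,1/m,\dots,1\}^W$. Our vote uses the answer of worker $j$ with probability $\pi_j$. Let $\xi_j\sim\mathrm{Bernoulli}(\pi_j)$ and $Z_j\sim P_{\theta_j}$ be independent auxiliary variables. All expectations in the following definitions are over these variables only. The vector of *soft labels* $f=f_{\theta,\pi}$ and the *simulated error* $r$ are

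$$f_i=1-2\,\mathbb E\varphi\Big(\sum_{j\in W}\xi_j\lambda_jA_{ij}\Big),\qquad r=\mathbb E\varphi\Big(\sum_{j\in W}\xi_j\lambda_jZ_j\Big).$$

For $z\in\{-1,0,1\}^W$ let

$$T_j=\sum_{h<j}\xi_h\lambda_hz_h+\sum_{h>j}\xi_h\lambda_hZ_h,\qquad d_j(z)=\mathbb E\big[\varphi(T_j+\lambda_jz_j)-\varphi(T_j+\lambda_jZ_j)\big].$$

All these sums take polynomially many values, so the expectations can be computed by convolution. The *blame* of worker $j$ is $D_j=\frac1m\sum_id_j(y_iA_{i\cdot})$. It is affine in $y$:

$$D_j=\frac1m\sum_i\frac{d_j(A_{i\cdot})+d_j(-A_{i\cdot})}2+\frac{\langle F_j,y\rangle}m,\qquad F_{ij}=\frac{d_j(A_{i\cdot})-d_j(-A_{i\cdot})}2. \tag{3}$$

**Lemma 2.** *We have $\operatorname{err}(f)=r+\sum_j\pi_jD_j$ and $\sum_j\pi_jF_j=-f/2$.*

*Proof.* Replacing $Z_j$ by $z_j$ in $\mathbb E\varphi(T_j+\xi_j\lambda_jZ_j)$ changes it by $\pi_jd_j(z)$. Hence $\sum_j\pi_jd_j(z)=\mathbb E\varphi(\sum_j\xi_j\lambda_jz_j)-r$. Both claims now follow from $\varphi(-t)=1-\varphi(t)$. □

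We measure vectors in the norm $\|f\|_*=\max\{\sqrt p\,\|f\|_2,\|f\|_\infty\}$. Note that $\|f\|_*\le\sqrt\ell\,\|f\|_\infty$. The next lemma says that the blame of honest workers is small, and that it is not very sensitive to $y$.

**Lemma 3.** *With high probability, for all accurate $\theta$, all $\pi$ and all $U\subseteq H_1$,*
$$\sum_{j\in U}D_j\lesssim\rho,\qquad\Big\|\sum_{j\in U}F_j\Big\|_*\lesssim\sqrt\ell .$$

### 4.3. Choosing whom to listen to

Let $\nu=B^{C_1}\rho$, where the absolute constant $C_1\ge1$ is fixed in Section 4.6. Write $x^+=\max\{x,0\}$. We call estimates $\hat D_j$ of the blame *valid* if

$$\max_j\hat D_j\le2,\qquad\sum_{j\in H_1}\hat D_j^+\le\nu,\qquad\Big|\sum_j\pi_j(\hat D_j-D_j)\Big|\le\nu. \tag{4}$$

Valid estimates may still blame a few honest workers, so exclusion has to be reversible. We keep a credit $w_j\in[0,2]$ for each worker, initially $0$, and put $\kappa=9\nu/\varepsilon^2\le1$. In each of $m^4$ rounds we set $\pi_j=\lfloor m\min\{w_j,1\}\rfloor/m$, estimate the blame, and update

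$$w_j\leftarrow\operatorname{clip}_{[0,2]}\Big(w_j+\frac{\kappa\chi p\theta_j^2-\hat D_j^+}{m^2}\Big),\qquad\chi=\mathbb 1\Big\{p\sum_hw_h\theta_h^2\le4\ln m+2\Big\}. \tag{5}$$

**Proposition 1.** *If $\theta$ is accurate and the estimates are valid in every round, then in some round $\operatorname{err}(f_{\theta,\pi})\le(1+O(\varepsilon))R^*+\tilde O(\rho)$.*

*Proof.* Let $G_j=\hat D_j^+-\kappa\chi p\theta_j^2$, so $|G_j|\le2$. For any $u\in[0,2]$, a round increases $(w_j-u)^2$ by at most $-2G_j(w_j-u)/m^2+4/m^4$. Hence the average of $G_j(w_j-u)$ over the rounds is at most $4/m^2\le\nu/n$.

Taking $u=0$ and summing over $W$ gives
$$\operatorname{avg}\sum_jw_j\hat D_j^+\le\kappa(4\ln m+2)+\nu\lesssim\rho.$$
Taking $u=2$, summing over $H_1$ and using (4) gives
$$\operatorname{avg}\ \chi\sum_{j\in H_1}(2-w_j)p\theta_j^2\le3\nu/\kappa=\varepsilon^2/3.$$
Let $U=\{j\in H_1:w_j<1\}$. By Markov's inequality, some round has both $\sum_j\pi_j\hat D_j^+\lesssim\rho$ and $\chi s_\theta(U)\le\varepsilon^2$. In this round Lemma 2, (4) and Lemma 1(c) yield
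$$\operatorname{err}(f)\le(1+\varepsilon)\,\mathbb E R_\theta(\{j:\xi_j=1\})+\tilde O(\rho).$$

If $\chi=0$, then $p\sum_j\pi_j\theta_j^2\ge2\ln m$, because $\pi_j\ge w_j/2-1/m$. By Lemma 1(a) the expectation is at most $\prod_j(1-\pi_jp\theta_j^2/2)\le1/m$.

If $\chi=1$, we use that $\pi_j=1$ on $H_1\setminus U$. The expectation is then at most $R_\theta(H_1\setminus U)\le(1+2\varepsilon)R_\theta(H_1)$. In view of (2), it remains to show that $P_\theta^{H_1}$ and $P_\mu^{H_1}$ are within $\tilde O(\rho)$ in total variation. Each worker with $|\mu_j|\le1/2$ contributes at most $p\Delta^2/(1-\mu_j^2)\le2p\Delta^2$ to the Kullback-Leibler divergence. By Pinsker's inequality and (1), these workers contribute at most $\Delta\sqrt{pn}\lesssim\rho$ to the distance. There are at most $4s_\mu(H_1)/p$ other workers. Each contributes at most $p\Delta$, for a total of $\tilde O(\rho)$. □

### 4.4. Estimating skills and blame in a large crowd

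For honest $j$ let $N_j=A_j-p\mu_jy$. For fixed $f$ and $t\ge1$, Bernstein's inequality gives

$$\Pr\big[|\langle f,N_j\rangle|>3t\|f\|_*\big]\le2e^{-t}. \tag{6}$$

For a subspace $V\subseteq\mathbb R^m$ define

$$\mathcal M(V)=\{M\succeq0:\operatorname{range}M\subseteq V,\ p\operatorname{tr}M\le1,\ \max_iM_{ii}\le1\},\qquad\|v\|_M^2=v^\top Mv.$$

This set contains $ff^\top$ whenever $f\in V$ and $\|f\|_*\le1$. Our queries to the jury depend on its earlier answers, so we need a bound that holds for all possible queries at once.

**Lemma 4.** *Let $\mathcal V$ be a family of $m^{O(n)}$ subspaces of dimension at most $n$, independent of the honest columns in $K$. With high probability, every $V\in\mathcal V$ has the following properties.*

*(a) For each $f\in V$, all but $\varepsilon k/16$ reliable $j\in K$ satisfy $|\langle f,N_j\rangle|\lesssim\|f\|_*$.*

*(b) There are weights $a\in[0,1]^K$, supported on reliable workers, with $\sum_ja_j\ge(1/2+\varepsilon/8)k$ and $\sum_ja_j\|N_j\|_M^2\lesssim k$ for all $M\in\mathcal M(V)$.*

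*The same holds with $K'$ in place of $K$.*

A *filter step* takes a subspace $V$, points $v_j$ and weights $c_j\in[0,1]$. It finds $M\in\mathcal M(V)$ that maximizes the *total score* $\sum_jc_j\tau_j$, where $\tau_j=\|v_j\|_M^2$. If this score is positive, it multiplies each $c_j$ by $1-\tau_j/\max\{\tau_h:c_h>0\}$. Thus $c_j$ decreases in proportion to $c_j\tau_j$, and at least one more weight becomes zero. The maximization is a semidefinite program, and solving it within a factor of two is enough for our proofs.

To estimate skills, let $V$ be the span of the columns in $J$. Starting from unit weights, perform $k$ filter steps on the columns in $K'$. For each matrix $M$ found, draw $\lceil B\rceil$ vectors $u\sim\mathcal N(0,M)$. For each such $u$ and each integer $b$ with $0<|b|\le Bm+1$, round the numbers $\langle u,A_j\rangle/(pb)$, $j\in W\cup K$, to the nearest points of $\Theta$. This gives a polynomially long list of vectors $\theta$.

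**Lemma 5.** *With high probability, the list contains an accurate vector.*

An accurate $\theta$ lets us rescale each reliable juror's column to a nearly unbiased estimate of $y$. The filter then combines these estimates.

**Lemma 6.** *A polynomial-time procedure maps $\theta$ and $V$ to a vector $\tilde y\in\mathbb R^m$. If $\theta$ is accurate and $V$ has property (b) of Lemma 4 for $K$, then*
$$\frac1m|\langle f,\tilde y-y\rangle|\lesssim\rho\,\frac{\|f\|_*}{\sqrt\ell}\qquad\text{for all }f\in V.$$

Finally, the jury chooses among soft labelings. We say that $f$ *beats* $f'$ if $\langle f-f',A_j\rangle\ge0$ for at least half of the workers $j\in K$. The *winner* of a set of labelings is one that beats the largest number of them.

**Lemma 7.** *With high probability, the winner $f$ of every set $\mathcal F$ of labelings of the form $f_{\theta,\pi}$ satisfies*
$$\operatorname{err}(f)\le(1+O(\varepsilon))\min_{f'\in\mathcal F}\operatorname{err}(f')+\tilde O(\rho^2).$$

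### 4.5. Small crowds

A small crowd cannot spare a jury. However, Assumption A then implies $n,1/p,1/\gamma\lesssim1$, so simpler estimates are good enough.

**Lemma 8.** *For a small crowd, there are polynomial-time procedures that with high probability*

*(a) return an accurate $\theta$, and*

*(b) for every accurate $\theta$ and every $\pi$, return estimates with $\max_j|\hat D_j-D_j|\lesssim\rho$.*

### 4.6. Algorithm

> **Algorithm 1**
>
> **Input:** $A$, $p$, $\gamma$, $\varepsilon$. **Output:** labels $\hat y$.
>
> ▶ *Preparing the crowd.* Subsample and split the workers as in Section 4.1.
>
> ▶ *Estimating skills.* Compute the list of Lemma 5. For a small crowd, compute the single vector of Lemma 8(a).
>
> ▶ *Removing blame.* For each $\theta$, run the rounds (5) and store every $f_{\theta,\pi}$. To obtain $\hat D_j$, apply Lemma 6 to $V_{\theta,\pi}=\operatorname{span}\{F_j:j\in W\}$ and substitute $\tilde y$ for $y$ in (3). For a small crowd, use Lemma 8(b).
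>
> ▶ *Predicting labels.* Let $f$ be the winner of the stored labelings. For a small crowd, let $f$ be the one that minimizes $r+\sum_j\pi_j\hat D_j$. Draw $\hat y_i\in\{-1,+1\}$ independently with means $f_i$.

*Proof of Theorem 1.* The running time is polynomial because $B\le m$.

Suppose that the crowd is large. The $m^{O(n)}$ subspaces $V_{\theta,\pi}$ depend only on the columns in $W$, so Lemma 4 applies to them. Consider the accurate $\theta$ given by Lemma 5 and any round, and let $U=\{j\in H_1:\hat D_j>0\}$. By Lemmas 2 and 3, each of the vectors $F_j$, $\sum_j\pi_jF_j$ and $\sum_{j\in U}F_j$ has $\|\cdot\|_*\lesssim\sqrt\ell$. By Lemma 6, the corresponding combinations of the differences $\hat D_j-D_j$ are $\tilde O(\rho)$ in absolute value. Together with $|D_j|\le1$ and $\sum_{j\in U}D_j\lesssim\rho$, this proves (4) for a suitable $C_1$. Proposition 1 and Lemma 7 now give $\operatorname{err}(f)\le(1+O(\varepsilon))R^*+\tilde O(\rho)$.

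If the crowd is small, (4) follows from Lemmas 3 and 8 because $n\lesssim1$. By Lemma 2, the quantity minimized in the last step is within $\nu$ of the true error, so we get the same bound.

In both cases Bernstein's inequality gives $\operatorname{err}(\hat y)\le(1+\varepsilon)\operatorname{err}(f)+O(B/m)$ with high probability. □

*Proof of Theorem 2.* Take the winner among all labelings $f_{\theta,\pi}$ and round it as above. One of the candidates has $\pi=\mathbb 1_{H_1}$ and $|\theta_j-\mu_j|\le3/m$ on $H_1$. For this candidate, $P_\theta^{H_1}$ and $P_\mu^{H_1}$ are within $3n/m\lesssim\rho^2$ in total variation. By Lemma 1(c) and (2), its expected error is at most $(1+O(\varepsilon))R^*+\tilde O(\rho^2)$. Its error is an average of $m$ independent terms in $[0,1]$, so Bernstein's inequality gives a bound of the same form with high probability. Now apply Lemma 7. □

## 5. Related work

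Without adversaries, Karger et al. (2014) determined the order of the number of answers needed per task, and Gao et al. (2016) found the optimal error exponent. The closest work with adversaries is that of Kleindessner & Awasthi (2018), whose guarantee concerns error probabilities and needs many common tasks for every pair of workers. Ma & Olshevsky (2020) allow a sparse graph of interacting pairs, but still need accurate correlations along its edges. Traganitis & Giannakis (2021) study adversaries who are conditionally independent of the honest workers, as ours are, and evaluate a second-moment method empirically. Jagabathula et al. (2017) filter workers by reputation. Park & Lee (2024) analyze weighted votes under random sign flips, assuming accurate weights. Steinhardt et al. (2016) allow stronger adversaries, who may even form a majority, and select high-quality items with the help of trusted ratings. To our knowledge, no earlier algorithm is proved to approach $R^*$ under arbitrary collusion.

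Several of our tools come from elsewhere.

- The telescoping in Lemma 2 is Lindeberg's replacement method. Blaming participants for an unlikely outcome appears in other settings in Alon et al. (2024) and Huang et al. (2022).
- The update (5) is online gradient descent (Zinkevich, 2003).
- The filter follows Diakonikolas et al. (2017). We draw on its versions for general norms (Steinhardt et al., 2018), for corruption near one half (Zhu et al., 2022) and for list decoding (Diakonikolas et al., 2021).
- The Gaussian rounding in Lemma 4 follows Depersin & Lecué (2022), and Lemma 7 is a tournament in the spirit of Lugosi & Mendelson (2019).
- Lemma 8 combines the triples of Bonald & Combes (2017) and Kleindessner & Awasthi (2018) with the noise correction of Kearns (1998).
- The coupling in Theorem 3(b) is standard for Huber contamination (Chen et al., 2018).

Diakonikolas et al. (2023) found a similar quadratic gap between statistical and computational rates for supervised learning of margin halfspaces with label noise.

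## 6. Lower bounds

### 6.1. Arbitrary estimators

**Theorem 3.**

*(a) If the adversaries give no answers and $y$ is uniformly random, every estimator has expected error at least $R^*$.*

*(b) Let $n\ge100$, $p\gamma^2\le1/18$ and $\rho\le1$. For every estimator there is an instance with at least $0.6n$ reliable workers on which its error is at least $\rho^2/72$ with probability at least $0.48$.*

Part (b) holds however large $n$ is, and hence however small $R^*$ is.

*Proof.* In (a) the tasks are independent, and $R^*$ is the Bayes error for each of them.

For (b), let $y$ and $y'$ differ in $q=\lfloor1/(18p\gamma^2)\rfloor$ places. Let $P$ and $P'$ be the corresponding laws of an honest column of skill $\gamma$. As in the proof of Lemma 1(b), their total variation distance $t$ is at most $\sqrt{2qp\gamma^2}\le1/3$. So the probability distribution $Q=\max\{P,P'\}/(1+t)$ dominates both $\frac34P$ and $\frac34P'$.

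It follows that, under either label vector, $n$ independent columns from $Q$ can be generated by making each worker honest with probability $3/4$. On such data, for one of the two label vectors, the estimator makes at least $q/2\ge m\rho^2/72$ mistakes with probability at least $1/2$. Fewer than $0.6n$ workers are honest with probability at most $e^{-4.5}<0.02$. Conditioning on a suitable honest set proves the claim. □

### 6.2. Low-degree polynomials

Let $\gamma\le1/10$ and $\delta\le1/4$, and draw $x\in\{-1,+1\}^m$ uniformly. We define two distributions of $(x,A)$. Under $\mathbb Q$, we have $y=x$ and every worker is honest with skill $\gamma$.

Under $\mathbb P$, we have $y_i=\zeta_ix_i$, where the signs $\zeta_i$ are independent and equal $-1$ with probability $\delta$. Each worker is independently honest with probability $3/4$. Put $v_j=1/\sqrt3$ for honest workers and $v_j=-\sqrt3$ for the others. Let $\gamma'=\gamma/(1-2\delta)$ and $\eta_i=\sqrt3(\gamma'\zeta_i-\gamma)$. Given these variables, draw $x_iA_{ij}\sim P_{\gamma+\eta_iv_j}$ independently.

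All these parameters lie in $[-2\gamma,10\gamma]$, and the honest workers have skill $\gamma'\ge\gamma$ with respect to $y$. The adversaries answer so that the crowd as a whole appears to follow $x$.

**Theorem 4.** *Let $t=110\,p\gamma^2\sqrt{nL}\le1$. Every polynomial $\Psi$ of degree at most $L$ in the entries of $A$, with coefficients depending arbitrarily on $x$, satisfies*
$$(\mathbb E_{\mathbb P}\Psi)^2\le e^{m\delta^2t^2}\,\mathbb E_{\mathbb Q}\Psi^2 .$$

The proof is in Appendix A. Note that $m\delta^2t^2=110^2(\delta/\rho)^2pn\gamma^2L$. Take $\rho\le1$, $pn\gamma^2=4\ln m$, $n\ge\ln^6m$, $L=\lceil\ln^3m\rceil$ and $\delta=\rho/\ln^3m$. Then the factor in Theorem 4 tends to one as $m\to\infty$. The low-degree heuristic (Kunisky et al., 2019) therefore predicts that no polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$.

Under both distributions, with probability tending to one, Assumption A holds with $\varepsilon=1/10$ and $R^*\le1/m=o(\delta)$. Any algorithm with error at most $\delta/4$ would distinguish them by comparing $\hat y$ with $x$. So, under the heuristic, the term $\rho$ in Theorem 1 is optimal up to logarithmic factors. This is evidence of hardness, not a proof for all polynomial-time algorithms.

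## 7. Discussion

We have shown that the Bayes error of the honest workers can be approached efficiently against any colluding minority that is bounded away from one half. Up to logarithmic factors, excess error $\delta$ requires $1/(\gamma^2\delta)$ tasks per worker in a large crowd, and $1/(\gamma^2\delta^2)$ tasks suffice in polynomial time.

We have not optimized the running time or the exponent $C$, and Algorithm 1 is not practical as stated. Our analysis relies on the adversaries not seeing the honest columns. The telescoping argument does not depend on the labels being binary, so it would be interesting to extend the jury to the multiclass Dawid-Skene model. It also remains open whether the computational gap persists when the curator may design the assignment.

## References

Alon, N., Gunby, B., He, X., Shmaya, E., and Solan, E. Identifying the deviator. *Annals of Applied Probability*, 2024.

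Bonald, T. and Combes, R. A minimax optimal algorithm for crowdsourcing. In *NIPS*, 2017.

Chen, M., Gao, C., and Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

Dawid, A. and Skene, A. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 1979.

Depersin, J. and Lecué, G. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*, 2022.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Being robust (in high dimensions) can be practical. In *ICML*, 2017.

Diakonikolas, I., Kane, D., Kongsgaard, D., Li, J., and Tian, K. List-decodable mean estimation in nearly-PCA time. In *NeurIPS*, 2021.

Diakonikolas, I., Diakonikolas, J., Kane, D., Wang, P., and Zarifis, N. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352, 2023.

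Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.

Gao, C., Lu, Y., and Zhou, D. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

Huang, S.-E., Pettie, S., and Zhu, L. Byzantine agreement with optimal resilience via statistical fraud detection. arXiv:2206.15335, 2022.

Jagabathula, S., Subramanian, L., and Venkataraman, A. Identifying unreliable and adversarial workers in crowdsourced labeling tasks. *JMLR*, 2017.

Karger, D., Oh, S., and Shah, D. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 2014.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

Kleindessner, M. and Awasthi, P. Crowdsourcing with arbitrary adversaries. In *ICML*, 2018.

Kunisky, D., Wein, A., and Bandeira, A. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

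Lugosi, G. and Mendelson, S. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 2019.

Ma, Q. and Olshevsky, A. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

Nitzan, S. and Paroush, J. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 1982.

Park, C. and Lee, N. SignSGD with federated defense: Harnessing adversarial attacks through gradient sign decoding. In *ICML*, 2024.

Steinhardt, J., Valiant, G., and Charikar, M. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Traganitis, P. and Giannakis, G. Detecting adversaries in crowdsourcing. arXiv:2110.04117, 2021.

Zhu, B., Jiao, J., and Steinhardt, J. Robust estimation via generalized quasi-gradients. *Information and Inference*, 2022.

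Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## Appendix

### A. Proofs

**Proof of Lemma 1.** Write $P=P_\theta^S$. Monotonicity holds because a decision rule may ignore workers. The affinity $\beta(S)=\sum_z\sqrt{P(z)P(-z)}$ is the product of the numbers $1-p+p(1-\theta_j^2)^{1/2}$, which lie in $[1-p\theta_j^2,\,1-p\theta_j^2/2]$. Since $R_\theta(S)\le\beta(S)$, part (a) follows.

The inequality $\min\{ab,a'b'\}\ge\min\{a,a'\}\min\{b,b'\}$ gives $R_\theta(S)\ge2R_\theta(U)R_\theta(S\setminus U)$. The number $1-2R_\theta(U)$ is a total variation distance, so by Cauchy-Schwarz it is at most $\sqrt{1-\beta(U)^2}\le\sqrt{2s_\theta(U)}$. As $(1-\sqrt2\varepsilon)^{-1}\le1+2\varepsilon$, this proves (b).

For (c), pair $z$ with $-z$, where $t=\sum_j\lambda_jz_j\ge0$. Since $P(z)=e^tP(-z)$,
$$P(z)\varphi(t)+P(-z)\varphi(-t)=P(-z)\big[1+(e^t-1)\varphi(t)\big].$$
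Finally, $(e^t-1)\varphi(t)\le te^{t-t/\varepsilon}\le\varepsilon$. □

**Proof of Lemma 3.** Condition on all columns outside $H_1$. There are $m^{O(n)}$ triples $(\theta,\pi,U)$, and $n\ln m\lesssim m\rho^2$ by (1). Fix one triple with accurate $\theta$. For $j\in H_1$ let $\omega_j=|\mu_j|+\Delta$. Then $|\theta_j|\le\omega_j\le2$, and $p\sum_{H_1}\omega_j^2\lesssim1$ by (1) and (2).

Every function on $\{-1,0,1\}$ is a quadratic polynomial. Applying this to $z_j\mapsto\mathbb E\varphi(T_j+\lambda_jz_j)$ gives

$$d_j(z)=\alpha_j(z_j-p\theta_j)+\beta_j(z_j^2-p), \tag{7}$$

where $\alpha_j$ and $\beta_j$ depend only on the $z_h$ with $h<j$. We have $|\varphi'|\le1/\varepsilon$, $|\varphi''|\le1/\varepsilon^2$ and $|\lambda_j|\le(2+\ln m)|\theta_j|$. Therefore $|\alpha_j|\lesssim\omega_j$ and $|\beta_j|\lesssim\omega_j^2$. Put $X_i^\pm=\sum_{j\in U}d_j(\pm y_iA_{i\cdot})$.

*First bound.* Reveal the entries row by row, in the order of the workers. By (7), the term $d_j(y_iA_{i\cdot})\in[-1,1]$ has conditional mean $\alpha_jp(\mu_j-\theta_j)$ and conditional variance $\tilde O(p\omega_j^2)$. By Cauchy-Schwarz and (1), the means sum to $\tilde O(m\Delta\sqrt{pn})=\tilde O(m\rho)$. The variances sum to at most some $v\lesssim m$.

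By the inequality of Freedman (1975), a martingale with increments bounded by $2$ and total conditional variance at most $v$ exceeds $\sqrt{2vt}+2t$ with probability at most $e^{-t}$. Taking $t=O(n\ln m)$ and a union bound gives $m\sum_{j\in U}D_j=\sum_iX_i^+\lesssim m\rho$ for all triples.

*Second bound.* Let $g_{ij}=|A_{ij}|$. By Bernstein's inequality and (1), with high probability every task satisfies
$$\sum_{j\in H_1}g_{ij}\omega_j^2\lesssim1,\qquad\sum_{j\in H_1}g_{ij}\lesssim\ell .$$
This event does not depend on the triple. Condition on such a $g$. By (7),
$$X_i^\pm=\pm\sum_{j\in U}\alpha_j(y_iA_{ij}-g_{ij}\mu_j)+e_i^\pm,\qquad|e_i^\pm|\lesssim\sum_{j\in U}(g_{ij}+p)\omega_j^2\lesssim1 .$$
The first sum is a martingale with increments of size $\tilde O(g_{ij}\omega_j)$. Cauchy-Schwarz gives $|X_i^\pm|\lesssim\sqrt\ell$, and Azuma's inequality gives $\mathbb E\exp((X_i^\pm)^2/Q)\le2$ for some $Q\lesssim1$.

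The rows are independent, so $\sum_i(X_i^\pm)^2\le2Qm$ except with probability $2^me^{-2m}\le e^{-m}$. This is small enough for a union bound over the triples. Hence $\|X^\pm\|_*\lesssim\sqrt\ell$. The claim follows because $\sum_{j\in U}F_{ij}=y_i(X_i^+-X_i^-)/2$. □

**Proof of Lemma 4.** The unit ball of $\|\cdot\|_*$ in $V$ has a $1/(2m)$-net with at most $(4m+1)^n$ points. Passing to the nearest net point changes $\langle f,N_j\rangle$ by at most $1$. By (6) and independence, a given net point has more than $\varepsilon k/16$ reliable workers with $|\langle f,N_j\rangle|>3t$ with probability at most $2^k(2e^{-t})^{\varepsilon k/16}$. Since $n\lesssim k$, some $t\lesssim1$ allows a union bound over all nets. This proves (a) with the threshold $4t\|f\|_*$.

Let $M\in\mathcal M(V)$ and $u\sim\mathcal N(0,M)$, so that $u\in V$. Markov's inequality and the Gaussian tail bound give $\Pr[\|u\|_*>B]\le B^{-2}+2me^{-B^2/2}\le0.02$. A standard Gaussian exceeds $1/2$ in absolute value with probability above $0.6$. So for every vector $v$,

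$$\Pr\big[\|u\|_*\le B\text{ and }|\langle u,v\rangle|\ge\|v\|_M/2\big]\ge1/2. \tag{8}$$

If more than $\varepsilon k/8$ reliable workers had $\|N_j\|_M>8tB$, then averaging (8) over them would give a vector $u$ that violates (a). Hence for each $M$ there are weights $a$, with the required support and sum, such that $\sum_ja_j\|N_j\|_M^2\le(8tB)^2k$. This expression is bilinear in $a$ and $M$, which range over compact convex sets. By the minimax theorem, one $a$ works for all $M$. □

**Proof of Lemma 5.** We first show that $V$ contains a vector that is correlated with $y$. Let $f^0=\sum_j(\gamma/\mu_j)A_j$, summed over the reliable workers in $J$, and let $q$ be $p$ times their number. Assumption A and (1) give $1\lesssim q\gamma^2\lesssim1$. The variables $y_if_i^0$ are independent, with mean $q\gamma$ and variance at most $q$. By the inequalities of Bernstein and Chebyshev, with high probability $\|f^0\|_\infty\lesssim\sqrt q$ and $\langle f^0,y\rangle\ge mq\gamma/2$. For $f=f^0/\|f^0\|_*$ and $\zeta=\langle f,y\rangle$ we get $\zeta\gtrsim m/\sqrt\ell$, that is, $p\gamma\zeta\gtrsim1/\rho$.

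Apply Lemma 4(b) to $K'$ and $V$. This gives weights $a$ and a bound $E\lesssim k$ on $\sum_ja_j\|N_j\|_M^2$. We claim that some matrix found by the filter has $\|y\|_M\ge\zeta/10$. Suppose not. We show by induction that
$$\sum_ja_j(1-c_j)\le\frac14\sum_j(1-c_j).$$

While this holds, $\sum_ja_jc_j\ge k/4$. So $\Gamma=\sum_ja_jc_j(p\mu_j\zeta)^2\gtrsim k/\rho^2$, and $\Gamma\ge100E$ if $C$ is large. The matrix $ff^\top$ shows that the maximal total score is at least $\Gamma/2-E\ge0.49\Gamma$. On the other hand,
$$\sum_ja_jc_j\tau_j\le2\Gamma\|y\|_M^2/\zeta^2+2E\le0.04\Gamma .$$
Thus the step preserves the inequality and sets another weight to zero. After $k$ steps all weights are zero, which contradicts $\sum_ja_jc_j\ge k/4$.

By the claim and (8), with high probability one of the sampled vectors has $\|u\|_*\le B$ and $|\langle u,y\rangle|\ge\zeta/20$. Let $b$ be the integer nearest to $\langle u,y\rangle$. It lies in the range searched. The vector $u$ is independent of the honest columns in $W\cup K$. By (6), with high probability all of them satisfy
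$$\Big|\frac{\langle u,A_j\rangle}{pb}-\mu_j\Big|\le\frac1{|b|}+\frac{|\langle u,N_j\rangle|}{p|b|}\lesssim\frac1{p\zeta}\lesssim\gamma\rho .$$
Rounding to $\Theta$ at most doubles this error and adds $3/m\lesssim\gamma\rho$. □

**Proof of Lemma 6.** For $j\in K$ let $v_j=A_j/(p\max\{\theta_j,\gamma/2\})$. A reliable worker has $\theta_j\ge\gamma/2$, and so
$$v_j-y=\frac{N_j}{p\theta_j}+\Big(\frac{\mu_j}{\theta_j}-1\Big)y .$$
Here $|\mu_j/\theta_j-1|\lesssim\rho$ and $\rho^2\|y\|_M^2\le\rho^2m/p=(p\gamma)^{-2}$. Hence the weights of Lemma 4(b) satisfy

$$\sum_ja_j\|v_j-y\|_M^2\le k\sigma^2\quad\text{for all }M\in\mathcal M(V), \tag{9}$$

with a known $\sigma\lesssim1/(p\gamma)$.

The procedure starts from unit weights $c_j$ and repeats the following. It sets $\tilde y=\sum_jc_jv_j/\sum_jc_j$. If the maximal total score of the points $v_j-\tilde y$ is at most $8k\sigma^2/\varepsilon$, it returns $\tilde y$. Otherwise it performs a filter step on these points. If all weights vanish, it returns $0$. There are at most $k$ steps.

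Let $G=\sum_ja_jc_j$ and $G'=\sum_j(1-a_j)c_j$. Initially $G-G'\ge\varepsilon k/4$. We show that this persists, so in particular the weights never all vanish. Let $S=\sum_ja_jc_j\tau_j$ and $S'=\sum_j(1-a_j)c_j\tau_j$, and let $\bar v$ be the mean of the $v_j$ under the weights $a_jc_j$.

Since $G(\bar v-\tilde y)=-\sum_j(1-a_j)c_j(v_j-\tilde y)$, Cauchy-Schwarz gives $G^2\|\bar v-\tilde y\|_M^2\le G'S'$. A mean minimizes the sum of squared distances, so (9) yields
$$S\le k\sigma^2+G\|\bar v-\tilde y\|_M^2\le k\sigma^2+(1-\varepsilon/4)S'.$$
If $S>S'$, this forces $S'<4k\sigma^2/\varepsilon$ and $S<4k\sigma^2/\varepsilon$, and the procedure would have stopped. So every step has $S\le S'$, and $G-G'$ does not decrease.

At termination, every $M\in\mathcal M(V)$ satisfies
$$G\|\tilde y-y\|_M^2\le2\sum_jc_j\|v_j-\tilde y\|_M^2+2k\sigma^2\lesssim k\sigma^2 .$$
Take $M=ff^\top/\|f\|_*^2$, and use $G\ge\varepsilon k/4$ and $1/(p\gamma)=m\rho/\sqrt\ell$. □

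**Proof of Lemma 7.** Apply Lemma 4(a) to the lines spanned by the differences of two labelings $f_{\theta,\pi}$. Suppose that $f$ beats $f'$, and let $e$ and $e'$ be their errors. More than half of the jurors are reliable and satisfy the bound of Lemma 4(a) for $f-f'$. One of them therefore has $\langle f-f',A_j\rangle\ge0$, which implies $p\gamma\langle f'-f,y\rangle\lesssim\|f-f'\|_*$.

We have $\langle f'-f,y\rangle=2m(e-e')$ and $\|f-f'\|_2^2\le2\|f-f'\|_1\le4m(e+e')$. Hence $e-e'\lesssim\rho\sqrt{e+e'}+\rho^2$. By the inequality of arithmetic and geometric means, $e\le(1+O(\varepsilon))e'+\tilde O(\rho^2)$.

It remains to see that the winner $f$ beats some labeling that beats the best one, $f^*$. Of any two labelings at least one beats the other, and each beats itself. If the claim failed, $f^*$ would beat everything that $f$ beats. It would also beat $f^*$, which $f$ would not. This contradicts the choice of $f$. Applying the previous bound twice completes the proof. □

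**Proof of Lemma 8.** Recall that $n,1/p,1/\gamma\lesssim1$ and $m^{-1/2}\le\rho$. We write $a\approx b$ for $|a-b|\lesssim\rho$.

(a) For an adversary $h$ put $\mu_h=\langle A_h,y\rangle/(pm)$, and let $q_{jh}=\langle A_j,A_h\rangle/(p^2m)$. By Hoeffding's inequality, with high probability $q_{jh}\approx\mu_j\mu_h$ whenever $j$ is honest and $h\ne j$. For each triple of distinct workers $j,j',j''$, form the candidate
$$t_j=\sqrt{q_{jj'}q_{jj''}/q_{j'j''}},\qquad t_h=q_{jh}/t_j\quad(h\ne j),$$
provided that it is defined. A reliable triple gives $t_h\approx\mu_h$ for all $h$.

Accept a candidate if $\|t\|_\infty\le2/p$ and the set
$$S=\{j:t_j\ge\gamma/2\text{ and }|q_{jh}-t_jt_h|\le B^c\rho\text{ for all }h\ne j\}$$
has more than $n/2$ elements. The absolute constant $c$ is chosen so that candidates from reliable triples are accepted.

Now let $t$ be any accepted candidate. Its set $S$ contains a reliable worker $j$. With $x=t_j/\mu_j\in[\gamma/2,\,2/(p\gamma)]$ we get $\mu_h\approx xt_h$ for all $h\ne j$. Choose $h\in S\setminus\{j\}$ and a reliable $h'\notin\{j,h\}$. Then
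$$t_ht_{h'}\approx q_{hh'}\approx\mu_h\mu_{h'}\approx x^2t_ht_{h'},\qquad t_ht_{h'}\gtrsim1 .$$
So $x\approx1$, and $t_h\approx\mu_h$ for all $h$. Rounding $t$ to $\Theta$ gives an accurate vector, since $\rho\lesssim\gamma\rho$.

(b) By (3), we must estimate $\frac1m\sum_iy_i\psi(A_{i\cdot})$ for $\psi(z)=(d_j(z)-d_j(-z))/2$. For a worker $h$, let $\psi_i^\pm$ be the expected value of $\psi(A_{i\cdot})$ when $A_{ih}$ is replaced by $\pm Z_h$, where $Z_h\sim P_{\theta_h}$. These numbers do not depend on column $h$. The estimate from worker $h$ is
$$\frac1m\sum_i\Big[\frac{A_{ih}}{p\max\{\theta_h,\gamma/2\}}\cdot\frac{\psi_i^++\psi_i^-}2+\frac{\psi_i^+-\psi_i^-}2\Big].$$

Let $h$ be reliable and condition on the other columns. Both the $i$-th summand and $y_i\psi(A_{i\cdot})$ have expectation
$$\approx y_i\,\frac{\psi_i^++\psi_i^-}2+\frac{\psi_i^+-\psi_i^-}2 .$$
Their differences are independent across tasks and of size $\tilde O(1)$. Apply Hoeffding's inequality and a union bound over the $m^{O(n)}$ choices of $(\theta,\pi,j,h)$. With high probability, every reliable worker's estimate has error $\tilde O(\rho)$. The reliable workers form a majority, so the same holds for the median of all $n$ estimates. □

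**Proof of Theorem 4.** By Jensen's inequality it suffices to prove the claim for fixed $x$. Put $z_{ij}=x_iA_{ij}$ and $\psi(z)=z/(1+\gamma z)$. The likelihood ratio of $\mathbb P$ with respect to $\mathbb Q$ is
$$\mathbb E_{\eta,v}\prod_{i,j}\big(1+\eta_iv_j\psi(z_{ij})\big).$$
Under $\mathbb Q$ the variables $\psi(z_{ij})$ are independent, with mean $0$ and variance $p'=p/(1-\gamma^2)$. Their products over sets $S\subseteq[m]\times[n]$ are orthogonal to each other, and they are orthogonal to $\Psi$ when $|S|>L$. By Cauchy-Schwarz it is enough to bound
$$\Lambda=\sum_{|S|\le L}p'^{\,|S|}\Big(\mathbb E\prod_{(i,j)\in S}\eta_iv_j\Big)^2 .$$

We have $\mathbb E\eta_i=0$, $|\eta_i|\le6\gamma$ and $\mathbb E\eta_i^2\le36\delta\gamma^2$. Hence $|\mathbb E\eta_i^d|\le\delta(6\gamma)^d$ for $d\ge2$, and sets $S$ with exactly one element in some row contribute nothing.

Fix the row sizes $d_i$ of $S$, with total $2\le d\le L$, and let $v'$ be an independent copy of $v$. Every monomial in the variables $v_jv_j'$ has non-negative expectation, because this expectation is a square. Summing over the sets with the given row sizes, we therefore get
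$$\sum_S\Big(\mathbb E\prod_{(i,j)\in S}v_j\Big)^2=\sum_S\mathbb E\prod_{(i,j)\in S}v_jv_j'\le\frac{\mathbb E\langle v,v'\rangle^d}{\prod_id_i!}.$$
The products $v_jv_j'$ are independent, centered and contained in $[-1,3]$. Integrating Hoeffding's tail bound gives $\mathbb E|\langle v,v'\rangle|^d\le2(4nd)^{d/2}\le(3\sqrt{nL})^d$. Since $36\gamma^2p'\cdot3\sqrt{nL}\le t\le1$, we conclude that
$$\Lambda\le\Big(1+\delta^2\sum_{d\ge2}\frac{t^d}{d!}\Big)^m\le e^{m\delta^2t^2}.\qquad\square$$
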